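\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\pg}{PG}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\title{Strategyproofness for Both Sides: Logarithmic Ex-Ante Stability and Efficiency Guarantees for Matching Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No stable matching mechanism is strategyproof for both sides of the market. We study how much stability and welfare can be retained if strategyproofness is required exactly, for both sides, and no agent may be assigned an unacceptable partner. Stability is measured ex ante: a lottery is \emph{$\alpha$-stable} if no two agents, by pairing up, can both improve on their expected valuations by a factor greater than $1/\alpha$.
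For one-to-one markets with $n$ agents per side, we construct a strategyproof mechanism that is $\Omega(1/\log n)$-stable on every instance. In expectation, it achieves an $\Omega(1/\log n)$ fraction of the maximum matching size. It also achieves an $\Omega(\mu/\log n)$ fraction of the optimal welfare whenever the two valuations of each compatible pair differ by a factor of at most $1/\mu$. The mechanism is explicit and uses only rankings, but its formula has exponentially many terms.
We complement this with an impossibility theorem: for strategyproof mechanisms that use only rankings, all three guarantees must tend to zero as $n$ grows, for every $\mu<1$. Both results rest on a characterization of these mechanisms as signed sums over the subtrees of the preference graph.
\end{abstract}

\section{Introduction}

The designer of a two-sided matching market usually has three goals. The outcome should be stable, it should have high social welfare, and the agents should have no reason to misreport. Exact stability conflicts with each of the other two. Fernandez Abad, Klumper and Sch\"afer~\cite{FKS} recently quantified the conflict with welfare. They use the \emph{$\alpha$-stability} of Anshelevich, Das and Naamad~\cite{ADN}, under which a pair deviates only if both members gain a factor greater than $1/\alpha$. If the two valuations of every compatible pair are within a factor $1/\mu$ of each other, they show that the best achievable fraction of the optimal welfare is $\min\{1,\frac1\alpha\cdot\frac{\mu}{\mu+1}\}$. Their algorithm takes the valuations as given.

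In this paper, we ask whether the same relaxation helps with incentives. Roth~\cite{Roth} proved that no stable mechanism is strategyproof for both sides. The obstacle is not stability alone. If agents can veto partners, then strategyproofness for both sides is also incompatible with Pareto efficiency~\cite{AB,AM}. These theorems rule out exact guarantees, but they leave open whether meaningful approximate guarantees exist.

Roth's argument shows that $\alpha$-stability cannot be required of every realized matching. Consider four agents such that $i_1$ prefers $j_1$, $j_1$ prefers $i_2$, $i_2$ prefers $j_2$, and $j_2$ prefers $i_1$. Second choices have value $1$, and first choices have value greater than $1/\alpha$. The $\alpha$-stable matchings are the two perfect matchings. Under any lottery over them, some agent receives their first choice with probability at most $1/2$. After declaring the second choice unacceptable, that agent receives the first choice in every $\alpha$-stable matching.

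We therefore follow Caragiannis et al.~\cite{CFKV} and impose $\alpha$-stability \emph{ex ante}, on the expected valuations of a lottery. A weak guarantee is then easy to obtain: matching each compatible pair with probability $1/n$ is strategyproof and $(1/n)$-stable. It is not clear how to do better. For instance, if we normalize by the number of an agent's compatible partners instead of by $n$, then agents gain by shortening their lists. We are not aware of an earlier mechanism that respects vetoes, is strategyproof for both sides, and beats the order $1/n$, even for the expected size of the matching relative to the maximum.

\subsection{Our Contributions}

Throughout, a mechanism is randomized, uses no money, and asks each agent for a ranked list of acceptable partners. It matches only pairs who list each other. Strategyproofness is exact and applies to all agents on both sides.

\begin{enumerate}
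\item \textit{Structure of Strategyproof Mechanisms:}
We characterize the strategyproof mechanisms (Section~\ref{sec:structure}, Theorem~\ref{thm:structure}). The probability of matching a pair is a signed sum over certain subtrees of the preference graph that contain the pair. The weight of a tree may depend on the reports of the agents outside it, but not on those of its own agents. A mechanism of this form is strategyproof exactly when a submodularity condition holds.

\item \textit{Logarithmic Guarantees:}
We construct a strategyproof mechanism, called \emph{Tree-Sum}, that is ex ante $\Omega(1/\log n)$-stable for all non-negative valuations (Section~\ref{sec:mechanism}, Theorem~\ref{thm:mechanism}). Its expected size is an $\Omega(1/\log n)$ fraction of the maximum. For $\mu$-bounded valuations, its expected welfare is an $\Omega(\frac{1}{\log n}\cdot\frac{\mu}{\mu+1})$ fraction of the optimum. Thus, the ex-ante guarantees of a stable matching survive two-sided strategyproofness up to a logarithmic factor, with no distributional assumption.

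\item \textit{Impossibility of Constant Guarantees:}
For every $\varepsilon>0$ and all large $n$, every strategyproof mechanism matches, in expectation, less than an $\varepsilon$ fraction of the maximum number of pairs on some instance (Section~\ref{sec:impossibility}, Theorem~\ref{thm:impossibility}). Hence no constant degree of ex-ante stability or efficiency is achievable, even for $\mu$-bounded valuations with $\mu<1$ arbitrarily close to $1$.
\end{enumerate}

Theorem~\ref{thm:mechanism} is an asymptotic possibility result. Its constant is very small, and we do not give a polynomial-time implementation. Theorems~\ref{thm:structure} and~\ref{thm:impossibility} do not cover mechanisms that use the reported valuations beyond their ranking. We prove no rate of decay in Theorem~\ref{thm:impossibility}, so we do not claim that the order $1/\log n$ is optimal.

\subsection{Related Work}

The Gale--Shapley algorithm~\cite{GS} is strategyproof for the proposing side~\cite{DF,Roth}. Positive results for both sides are known for dichotomous preferences~\cite{BM} and, with approximate incentives, for large random markets~\cite{IM,KP}. On the full domain, Alcalde and Barber\`a~\cite{AB} showed that strategyproofness, individual rationality and Pareto efficiency are incompatible. Alva and Manjunath~\cite{AM} extended this to lotteries. Theorem~\ref{thm:impossibility} rules out, in large markets, even a constant approximation of the number of matches.

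The closest work studies how much stability can be kept under two-sided strategyproofness. Ravindranath et al.~\cite{RFL} explore this question with neural networks in $4\times4$ markets. They report low welfare when individual rationality is combined with near-strategyproofness, and they single out this combination as a challenge. Sugano~\cite{Sugano} optimizes mechanisms for small markets by linear programming. Kuwahara and Sugano~\cite{KS} determine the minimax number of blocking pairs under weak group strategyproofness, and Bade and Root~\cite{BR} characterize group strategyproof, efficient and gender-neutral mechanisms. We instead require a multiplicative guarantee for every pair. Our characterization is in the spirit of Gibbard's theorem for voting lotteries~\cite{Gibbard}. Its starting point, the invariance of the probability of an upper contour set, is standard~\cite{Gibbard,MS}.

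Several of our tools come from other areas. The recursion behind Tree-Sum is modeled on the monomer--dimer recursion of Heilmann and Lieb~\cite{HL} and on Godsil's tree of paths~\cite{Godsil}, and its analysis uses standard resolvent identities. The layered instances of Section~\ref{sec:impossibility} are inspired by lower bounds for estimating the matching size~\cite{KMNT,BRR}, in particular by the ``delusive'' vertices of Behnezhad, Roghani and Rubinstein~\cite{BRR}. We combine that idea with moment matching, as used in statistical lower bounds~\cite{WY}.

\section{Preliminaries}

\paragraph{Markets and Lotteries.}
There are two sets $L$ and $R$ of $n$ agents each, and $V=L\cup R$. A \emph{list} $P_i$ of agent $i\in V$ is a strictly ordered, possibly empty, subset of the opposite side. A \emph{profile} $P$ contains one list per agent. The \emph{preference graph} $\pg(P)$ has an edge between every two agents who list each other, and such a pair is called \emph{compatible}. We write $\nu(P)$ for the maximum size of a matching in $\pg(P)$.

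A \emph{fractional matching} assigns a number $x_{ij}=x_{ji}\ge0$ to each pair, vanishes outside $\pg(P)$, and satisfies $\sum_jx_{ij}\le1$ for every agent $i$. By the Birkhoff--von Neumann theorem, these are exactly the marginals of the lotteries over matchings of $\pg(P)$. The expected size is $|x|=\sum_ex_e$. We write $x_i(S)=\sum_{j\in S}x_{ij}$. If $i$ lists $j$, then $U_i(j)$ is the set of agents that $i$ ranks strictly above $j$. We abbreviate $S\cup\{j\}$ to $S+j$. A \emph{prefix} of a list is the set of its first $t$ entries, for some $t\ge0$.

\paragraph{Valuations.}
As in~\cite{FKS}, agents $i\in L$ and $j\in R$ have valuations $v_{ij}\ge0$ and $w_{ji}\ge0$ for each other, and being unmatched has value $0$. The valuations induce a profile: each agent lists the partners of positive value in decreasing order, breaking ties by index. They are \emph{$\mu$-bounded} if $\mu\le v_{ij}/w_{ji}\le1/\mu$ for all compatible pairs. Let $u_i(x)$ be the expected valuation of agent $i$, and let $SW(x)=\sum_{i\in V}u_i(x)$. Let $M^*$ be a matching of maximum social welfare in the preference graph.

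\begin{definition}[Ex-Ante Stability and Efficiency]
A fractional matching $x$ is \emph{$\alpha$-stable} if every compatible pair $(i,j)$ satisfies $u_i(x)\ge\alpha v_{ij}$ or $u_j(x)\ge\alpha w_{ji}$. It is \emph{$\gamma$-efficient} if $SW(x)\ge\gamma\, SW(M^*)$.
\end{definition}

\paragraph{Mechanisms.}
A \emph{mechanism} assigns a fractional matching $x(P)$ to every profile $P$. Thus, our mechanisms are ordinal and individually rational by definition.

\begin{definition}[Strategyproofness]
A mechanism is \emph{strategyproof} if $x_i(S;P)\ge x_i(S;P_i',P_{-i})$ for every agent $i\in V$, profile $P$, list $P_i'$ and prefix $S$ of $P_i$.
\end{definition}

An expected valuation is a non-negative combination of the probabilities of the prefixes of the true list. Hence no agent can gain by misreporting to a strategyproof mechanism, whatever their valuations, including valuations with ties.

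All our guarantees follow from one inequality, which for $a=1$ is the usual linear stability constraint.

\begin{proposition}\label{prop:convert}
Let $x$ be a fractional matching for $P$ such that
\begin{equation}\label{eq:cover}
x_i(U_i(j)+j)+x_j(U_j(i))\ge a\qquad\text{for every compatible pair }(i,j).
\end{equation}
Then $|x|\ge\frac a2\nu(P)$, and $x$ is $\frac a2$-stable for all valuations that induce $P$. If these valuations are $\mu$-bounded, then $x$ is $(a\cdot\frac{\mu}{\mu+1})$-efficient.
\end{proposition}

\begin{proof}
Summing \eqref{eq:cover} over a maximum matching gives $2|x|\ge a\nu(P)$. Next, $u_i(x)\ge v_{ij}x_i(U_i(j)+j)$ and $u_j(x)\ge w_{ji}x_j(U_j(i))$. This gives stability, and also
\[
u_i(x)+u_j(x)\ge a\min\{v_{ij},w_{ji}\}\ge a\cdot\tfrac{\mu}{\mu+1}(v_{ij}+w_{ji}).
\]
Summing over $M^*$ gives the efficiency bound.
\end{proof}

\section{Structure of Strategyproof Mechanisms}\label{sec:structure}

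By a \emph{tree} we mean a tree with at least one edge in the complete bipartite graph on $L\cup R$. We write $|T|$ for the number of agents in $T$, and $P_{-T}$ for the lists of the agents outside $T$.

\begin{definition}[Ascending Tree]
A tree $T$ \emph{ascends from} its edge $e$ at profile $P$ if $T\subseteq\pg(P)$ and every agent of $T$ ranks last, among its edges in $T$, the edge leading towards $e$. For the endpoints of $e$, this is $e$ itself.
\end{definition}

A \emph{weight system} $c$ assigns a real number $c(T;P_{-T})$ to every tree $T$ and every choice of lists outside $T$. It defines
\begin{equation}\label{eq:expansion}
x^c_e(P)=\sum_{T\text{ ascends from }e\text{ at }P}c(T;P_{-T}).
\end{equation}
For an agent $i$ and a subset $S$ of the opposite side, let $F_i(S)$ be the total weight of the trees $T$ containing $i$ such that
\begin{itemize}
\item all neighbors of $i$ in $T$ belong to $S$, and
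\item every other agent of $T$ lists all its neighbors in $T$, and ranks last among them the one leading towards $i$.
\end{itemize}
The function $F_i$ depends on $P_{-i}$ but not on $P_i$, and $F_i(\emptyset)=0$. Comparing the definitions, we obtain for every $j$ listed by $i$ that
\begin{equation}\label{eq:greedy}
x^c_{ij}(P)=F_i(U_i(j)+j)-F_i(U_i(j)).
\end{equation}
In particular, $x_i^c(S;P)=F_i(S)$ for every prefix $S$ of $P_i$.

\begin{theorem}\label{thm:structure}
A mechanism $x$ is strategyproof if and only if $x=x^c$ for a weight system $c$ whose functions $F_i$ are submodular for all $i$ and $P_{-i}$. In that case $c$ is unique, and $|c(T;P_{-T})|$ is bounded by a function of $|T|$ alone.
\end{theorem}

\begin{proof}
Suppose that $x=x^c$ and that the $F_i$ are submodular. They are also monotone, by \eqref{eq:greedy} and $x\ge0$. Let $S$ be a prefix of $P_i$. Consider another list $P_i'$, with sets $U'(j)$ of higher-ranked agents, and let $S'$ be the part of $S$ that it lists. Then
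\[
x_i(S;P_i',P_{-i})\le\sum_{j\in S'}\Big(F_i\big((U'(j)\cap S')+j\big)-F_i\big(U'(j)\cap S'\big)\Big)=F_i(S')\le F_i(S).
\]
Since $F_i(S)=x_i(S;P)$, the mechanism is strategyproof.

Conversely, let $x$ be strategyproof. For each tree $T$, fix an edge $e_T$. Also fix lists $P^T$ for the agents of $T$ that contain exactly their neighbors in $T$ and make $T$ ascend from $e_T$. At a profile $(P^T,P_{-T})$, the trees ascending from $e_T$ are the subtrees of $T$ that contain $e_T$. By induction on $|T|$, there is thus a unique weight system with
\begin{equation}\label{eq:test}
x^c_{e_T}(P^T,P_{-T})=x_{e_T}(P^T,P_{-T})\qquad\text{for all $T$ and $P_{-T}$.}
\end{equation}
The same induction bounds its weights in terms of $|T|$. We show that $y=x-x^c$ is zero.

The function $y$ vanishes outside the preference graph. Moreover, for a prefix $S$ of $P_i$, the sum $y_i(S;P)$ depends only on $S$ and $P_{-i}$. For $x^c$ this follows from \eqref{eq:greedy}. For $x$ it follows by applying strategyproofness in both directions to two lists with prefix $S$.

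Suppose that $y_e(P)\neq0$, and choose such a $P$ with the smallest total length of lists. Consider the profiles obtained from $P$ by reordering lists. At each of them, $y$ sums to zero over any proper prefix of any list, since cutting the list there gives a shorter profile. Hence $y$ vanishes on all pairs of an agent except possibly the last one on its list. The value on that pair is the sum over the whole list, and it does not change when this agent reorders. We conclude:
\begin{itemize}
\item[$(*)$] If $y_f\ne0$, then $f$ is compatible and is last on the lists of both endpoints. If one endpoint reorders its list arbitrarily, then $y$ is non-zero on its new last pair.
\end{itemize}
Place a token on $e$, and move it by such reorderings so that it always lies on a pair with $y\neq0$. It can reach every edge of the component $T$ of $\pg(P)$ containing $e$, and every pair listed by an agent of $T$. Thus, the agents of $T$ list exactly their neighbors in $T$.

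Suppose that $T$ contains a cycle $i_0i_1\cdots i_ri_0$. Bring the token to $i_0i_1$, so that $i_0$ ranks $i_1$ last. Now let $i_1,\dots,i_r$ pass it along the cycle. It arrives at $i_ri_0$, although $i_0$ has not changed its list. This contradicts $(*)$, so $T$ is a tree.

Finally, move the token along a walk that passes through every agent of $T$ and ends with $e_T$. The walk may turn back along an edge. Each agent is left for the last time along its edge towards $e_T$, and at that moment it can adopt its list from $P^T$. We obtain $y_{e_T}(P^T,P_{-T})\ne0$, contradicting \eqref{eq:test}. Hence $x=x^c$.

It remains to check submodularity. Let $j,l\notin S$ be distinct. An agent $i$ with prefix $S+j$ must not gain by listing $S$, then $l$, then $j$. By \eqref{eq:greedy}, this says that $F_i(S+j)\ge F_i(S)+F_i(S+l+j)-F_i(S+l)$.
\end{proof}

\section{A Mechanism with Logarithmic Guarantees}\label{sec:mechanism}

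By Theorem~\ref{thm:structure}, designing a mechanism amounts to choosing tree weights. The difficulty is that \eqref{eq:expansion} can have exponentially many terms of both signs, and their sum must lie in $[0,1]$ for every preference graph.

\paragraph{Tree-Sum Mechanism.}
Let $\beta=10^{-8}$ and $\sigma=1/40$. Let $\xi$ be a standard Gaussian random variable, and let $\ii$ be the imaginary unit. A tree $T$ with $k$ edges receives the weight
\begin{equation}\label{eq:weights}
c(T)=(-1)^{k-1}\beta^k\;\E\big[(1+\ii\sigma\xi)^{-2k}\big]\prod_{u\in T}(\deg_T(u)-1)!\,,
\end{equation}
which is real because $\xi$ is symmetric. At profile $P$, Tree-Sum returns
\[
x(P)=\frac{x^c(P)}{2\ln(n+1)}.
\]

\begin{theorem}\label{thm:mechanism}
For every $n\ge1$, Tree-Sum returns a fractional matching at every profile and is strategyproof. Its output satisfies \eqref{eq:cover} with $a=a_n:=\beta/(4\ln(n+1))$. In particular, the output is ex ante $\frac{a_n}{2}$-stable, has expected size at least $\frac{a_n}{2}\nu(P)$, and is $(a_n\cdot\frac{\mu}{\mu+1})$-efficient for $\mu$-bounded valuations.
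\end{theorem}

We first express the functions $F_i$ of the weights \eqref{eq:weights} through a continued fraction, whose variables prevent any agent from being used twice. We then show that, thanks to the Gaussian average, ignoring this restriction changes the relevant quantities by at most a constant factor.

\paragraph{Path Families.}
Consider commuting variables $z_u$, $u\in V$, with $z_u^2=0$. Let $\Lambda$ be the linear functional that maps each squarefree monomial, including $1$, to $1$. A \emph{path family} $\cP$ is a non-empty set of simple paths with a common first agent that is closed under taking non-empty initial segments. We write $\pi u$ for the path $\pi$ extended by $u$. For $\lambda\in\mathbb C$ with $\re\lambda>0$, define, starting from the longest paths,
\begin{equation}\label{eq:recursion}
Q_\pi(\lambda)=\Big(\lambda+\beta\sum_{u:\,\pi u\in\cP}z_uQ_{\pi u}(\lambda)\Big)^{-1}.
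\end{equation}
The inverse is a finite geometric series, so $Q_\pi$ is a real polynomial in $1/\lambda$ and the $z_u$. Let $Q_\cP$ be its value at the one-agent path. Let $q_\cP(\lambda)$ be the complex number obtained from the same recursion with each $z_u$ replaced by $1$. All denominators then have positive real part, and $q_\cP:=q_\cP(1)$ lies in $(0,1]$. For an expression $f(\lambda)$, put
\[
\langle f\rangle=\E\,\Lambda[f(1+\ii\sigma\xi)].
\]

We use two kinds of families. If $j$ lists $i$, then $\cP_{j\to i}$ consists of the simple paths $u_0u_1\cdots u_t$ in $\pg(P)-i$ with $u_0=j$ on which $u_s$ prefers $u_{s+1}$ to $u_{s-1}$ for all $0\le s<t$. Here $u_{-1}=i$. If all agents of $S$ list $i$, then $\cP_{i,S}$ consists of the one-agent path $i$ and the paths $i\pi$ with $\pi\in\cP_{j\to i}$ and $j\in S$. We index $Q$ and $q$ accordingly, so that
\[
Q_{i,S}=\Big(\lambda+\beta\sum_{j\in S}z_jQ_{j\to i}\Big)^{-1}.
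\]
Agents who do not list $i$ have no effect on $F_i$, and we omit them from its arguments.

\begin{lemma}\label{lem:differences}
For distinct $j,l\notin S$,
\begin{align*}
F_i(S+j)-F_i(S)&=\beta\,\langle z_jQ_{j\to i}Q_{i,S}\rangle,\\
F_i(S+j)+F_i(S+l)-F_i(S+j+l)-F_i(S)&=\beta^2\langle z_jz_lQ_{j\to i}Q_{l\to i}Q_{i,S}^2\rangle.
\end{align*}
\end{lemma}

\begin{proof}
We claim that $F_i(S)=\langle\ln(1+\frac\beta\lambda\sum_{j\in S}z_jQ_{j\to i})\rangle$, where the logarithm is given by its terminating power series. Since $z_u^2=0$, this logarithm equals
\[
-\sum_{\emptyset\ne C\subseteq S}(|C|-1)!\,(-\beta)^{|C|}\lambda^{-|C|}\prod_{j\in C}z_jQ_{j\to i}.
\]
Similarly, summing over the sets $C$ of agents that extend $\pi$,
\[
Q_\pi=\sum_{C}|C|!\,(-\beta)^{|C|}\lambda^{-|C|-1}\prod_{u\in C}z_uQ_{\pi u}.
\]
Repeated substitution chooses a set of children for each agent reached. A term vanishes if some agent is reached twice. The remaining terms correspond to the trees in the definition of $F_i(S)$. Apart from the leading minus sign, each edge contributes $-\beta$ and each agent of degree $d$ contributes $(d-1)!\,\lambda^{-d}$. This agrees with \eqref{eq:weights} and proves the claim.

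Now put $a=\beta z_jQ_{j\to i}Q_{i,S}$ and $b=\beta z_lQ_{l\to i}Q_{i,S}$, so that $a^2=b^2=0$. Adding $j$ to $S$ increases the logarithm by $\ln(1+a)=a$. Adding both $j$ and $l$ increases it by $\ln(1+a+b)=a+b-ab$.
\end{proof}

The next lemma is the main step. Its bounds do not depend on the number of agents or on the graph.

\begin{lemma}\label{lem:key}
Let $\cP_1,\dots,\cP_p$ be path families with $1\le p\le4$, and let $z$ be a product of at most two distinct variables. Then
\[
\tfrac12\,q_{\cP_1}\cdots q_{\cP_p}\le\langle z\,Q_{\cP_1}\cdots Q_{\cP_p}\rangle\le\tfrac32\,q_{\cP_1}\cdots q_{\cP_p}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a matrix representation.}
Let $H=\bigotimes_{u\in V}\mathbb C^2$. We call the first basis vector of each factor \emph{unmarked} and the second \emph{marked}. Let $\psi\in H$ be the basis vector without marks. On the factor of $u$, define
\[
X_u=\begin{pmatrix}0&0\\1&-1\end{pmatrix},\quad
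Y_u=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\quad
Z_u=(I+X_u)(I+Y_u)=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
\]
The operators $Z_u$ commute, square to zero, and have upper left entry $1$. Hence $\Lambda[f]=\psi^*f(Z)\psi$ for every polynomial $f$ in the $z_u$.

For a path family $\cP$, consider the following operators on $\mathbb C^{\cP}\otimes H$, where the $E_{\pi,\pi'}$ are matrix units:
\[
A=\sqrt\beta\sum_{\pi u\in\cP}(E_{\pi,\pi u}-E_{\pi u,\pi})\otimes I,\qquad
B=\sqrt\beta\sum_{\pi u\in\cP}(E_{\pi,\pi u}\otimes X_u-E_{\pi u,\pi}\otimes Y_u).
\]
Both sums range over the paths with at least two agents. Let $J$ embed $H$ as the block of the one-agent path. Apply block Gaussian elimination to $\lambda+A+B$, starting from the longest paths. Inductively, the pivot at $\pi$ is
\[
\lambda+\beta\sum_{u:\,\pi u\in\cP}(I+X_u)\,Q_{\pi u}(Z)\,(I+Y_u).
\]
Paths are simple, so $Q_{\pi u}$ does not involve $z_u$, and $Q_{\pi u}(Z)$ commutes with $X_u$ and $Y_u$. The pivot is therefore $Q_\pi(Z)^{-1}$. The same elimination applies without $B$. Writing $G=G(\lambda)=(\lambda+A)^{-1}$, we obtain
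\begin{equation}\label{eq:resolvent}
J^*(\lambda+A+B)^{-1}J=Q_\cP(Z),\qquad J^*GJ=q_\cP(\lambda)I.
\end{equation}

\emph{Step 2: bounds on $G$.}
Let $\eta=\re\lambda\ge1$. As $A$ is skew-Hermitian, $\|G\|\le1/\eta$ and $G+G^*=2\eta G^*G=2\eta GG^*$. With \eqref{eq:resolvent}, this gives
\begin{equation}\label{eq:ward}
\|GJ\|^2=\|J^*G\|^2=\re q_\cP(\lambda)/\eta\le|q_\cP(\lambda)|/\eta.
\end{equation}
Put $d=|\lambda-1|$ and $r=|q_\cP(\lambda)|/q_\cP$. The identity $G(\lambda)-G(1)=(1-\lambda)G(\lambda)G(1)$ and \eqref{eq:ward} give $|q_\cP(\lambda)/q_\cP-1|\le d\sqrt r$. Thus $r\le1+d\sqrt r$, which implies $\sqrt r\le1+d$. Consequently,
\begin{equation}\label{eq:harnack}
|q_\cP(\lambda)/q_\cP-1|\le d(1+d)\le \exp(2|\lambda-1|)-1.
\end{equation}

\emph{Step 3: $B$ is small when there are few marks.}
Let $\Pi_s$ be the projection onto the basis vectors with at most $s$ marks. Suppose that, for each $u$, the vector $\phi_u\in H$ is supported on basis vectors in which $u$ is marked. In each coordinate retained by $\Pi_s$, at most $s$ of these vectors are non-zero. The Cauchy--Schwarz inequality gives
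\[
\Big\|\Pi_s\sum_u\phi_u\Big\|^2\le s\sum_u\|\phi_u\|^2.
\]
The ranges of $X_u$ and $Y_u^*$ have this support property, and $\|X_u\|=\sqrt2$ and $\|Y_u\|=1$. Apply the inequality in each block $\pi$, and note that each path $\pi u$ extends only one path. This shows that $\Pi_s\sum E_{\pi,\pi u}\otimes X_u$ has norm at most $\sqrt{2s}$. Taking adjoints, it also shows that $(\sum E_{\pi u,\pi}\otimes Y_u)\Pi_s$ has norm at most $\sqrt s$. Hence
\begin{equation}\label{eq:small}
\|\Pi_sB\Pi_s\|\le3\sqrt{\beta s}.
\end{equation}

\emph{Step 4: expansion in $B$.}
Let $Q_\cP^{(s)}=(-1)^sJ^*G(BG)^sJ$, and put
\[
h_s(\lambda)=\sum_{s_1+\dots+s_p=s}\psi^*\,z(Z)\,Q_{\cP_1}^{(s_1)}\cdots Q_{\cP_p}^{(s_p)}\,\psi.
\]
Let $f(\lambda)=\Lambda[z\,Q_{\cP_1}\cdots Q_{\cP_p}]$. By \eqref{eq:resolvent} and the Neumann series, $f=\sum_{s\ge0}h_s$ uniformly on each line $\re\lambda=\eta$ with $\eta$ sufficiently large. We have $h_0(\lambda)=\prod_tq_{\cP_t}(\lambda)$.

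The operators $G$ preserve the marks, and each $B$ adds at most one. As we start from $\psi$, every $B$ in $h_s$ can be replaced by $\Pi_sB\Pi_s$. After this replacement, \eqref{eq:ward}, \eqref{eq:small} and $\|G\|\le1/\eta$ bound the norm of the $t$-th factor by $|q_{\cP_t}(\lambda)|(3\sqrt{\beta s}/\eta)^{s_t}$. There are at most $4^s$ summands, and $\|z(Z)^*\psi\|\le2$. Writing $q=\prod_tq_{\cP_t}$ and using \eqref{eq:harnack}, we get for $s\ge1$ and $\eta\ge1$ that
\begin{equation}\label{eq:hs}
|h_s(\lambda)|\le2q\,\big(12\sqrt{\beta s}/\eta\big)^s\exp(8|\lambda-1|).
\end{equation}

\emph{Step 5: the Gaussian average.}
The bounds \eqref{eq:hs} are not summable for fixed $\eta$, but the Gaussian average lets us use a different $\eta$ for each $s$. Let $h$ be holomorphic on $\re\lambda>0$ and bounded on $\re\lambda\ge1$, as $f$ and all $h_s$ are. Shift the integral of $h(\lambda)\exp((\lambda-1)^2/(2\sigma^2))$ from the line $\re\lambda=1$ to the line $\re\lambda=1+\sigma\tau$, where $\tau\ge0$. Cauchy's theorem gives
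\begin{equation}\label{eq:shift}
\E\,h(1+\ii\sigma\xi)=\E\big[h(1+\sigma\tau+\ii\sigma\xi)\exp(\tau^2/2+\ii\tau\xi)\big].
\end{equation}
Using one large $\tau$, and then shifting each term back, we obtain
\[
\E f(1+\ii\sigma\xi)=\sum_{s\ge0}\E h_s(1+\ii\sigma\xi).
\]

We have $\E\exp(8\sigma|\xi|)=2\exp(0.02)\Pr[\xi\le0.2]<1.2$. By \eqref{eq:harnack}, the term $s=0$ is therefore within $0.2q$ of $q$. For $s\ge1$, use \eqref{eq:shift} with $\tau=\sqrt s$. Then $\eta\ge\sigma\sqrt s$ and $|\lambda-1|\le\sigma s+\sigma|\xi|$, so \eqref{eq:hs} gives
\[
|\E h_s(1+\ii\sigma\xi)|\le2.4\,q\Big(\frac{12\sqrt\beta}{\sigma}\exp\big(\tfrac12+8\sigma\big)\Big)^s=2.4\,q\,\big(0.048\exp(0.7)\big)^s\le\frac{2.4\,q}{10^{s}}.
\]
The total deviation from $q$ is at most $(0.2+2.4/9)q<q/2$. Finally, $\E f(1+\ii\sigma\xi)$ is real, because $f$ is a real polynomial in $1/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism}]
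Write $y_i(S)=\beta\sum_{j\in S}q_{j\to i}$, so that $q_{i,S}=1/(1+y_i(S))$. By Lemmas~\ref{lem:differences} and~\ref{lem:key}, each $F_i$ is submodular, and
\begin{equation}\label{eq:marginal}
\frac12\cdot\frac{\beta q_{j\to i}}{1+y_i(S)}\le F_i(S+j)-F_i(S)\le\frac32\cdot\frac{\beta q_{j\to i}}{1+y_i(S)}.
\end{equation}
In particular, $x^c\ge0$ by \eqref{eq:greedy}. Add the elements of $S$ one at a time, and use $\frac32t\le2\ln(1+t)$ for $0\le t\le\beta$. This yields
\begin{equation}\label{eq:load}
\frac{y_i(S)}{2(1+y_i(S))}\le F_i(S)\le2\ln(1+y_i(S))\le2\ln(n+1).
\end{equation}
Thus, Tree-Sum returns a fractional matching. It is strategyproof by Theorem~\ref{thm:structure}.

Now let $(i,j)$ be compatible. Let $S$ be the set of agents in $U_j(i)$ who list $j$, and put $y=y_j(S)$. The paths of $\cP_{j\to i}$ are exactly the paths of $\cP_{j,S}$ that avoid $i$. Hence $z_iQ_{j,S}=z_iQ_{j\to i}$. Also, $Q_{j\to i}$ involves neither $z_i$ nor $z_j$, and $Q_{i,\emptyset}=1/\lambda$. Lemmas~\ref{lem:differences} and~\ref{lem:key} therefore give
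\[
F_i(\{j\})=\beta\langle z_jQ_{j\to i}Q_{i,\emptyset}\rangle=\beta\langle z_iQ_{j,S}Q_{i,\emptyset}\rangle\ge\frac{\beta}{2(1+y)}.
\]
By the monotonicity of $F_i$ and by \eqref{eq:load},
\[
x^c_i(U_i(j)+j)+x^c_j(U_j(i))\ge F_i(\{j\})+F_j(S)\ge\frac{\beta+y}{2(1+y)}\ge\frac\beta2.
\]
Dividing by $2\ln(n+1)$ proves \eqref{eq:cover}. Proposition~\ref{prop:convert} gives the remaining claims.
\end{proof}

\section{Impossibility of Constant Guarantees}\label{sec:impossibility}

The weights \eqref{eq:weights} do not depend on $n$. The logarithm is lost only because the total in \eqref{eq:load} can grow. We now show that some loss that grows with $n$ is unavoidable.

\begin{theorem}\label{thm:impossibility}
For every $\varepsilon\in(0,1)$ there is an $n_0$ such that, for all $n\ge n_0$, every strategyproof (ordinal, individually rational) mechanism has a profile $P$ with $|x(P)|<\varepsilon\,\nu(P)$. For every $\mu\in(0,1)$, this profile is induced by $\mu$-bounded valuations for which $x(P)$ is neither $4\varepsilon$-stable nor $2\varepsilon$-efficient.
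\end{theorem}

The proof has three parts. We first remove the dependence of the tree weights on outside agents. We then combine the weights into a potential that behaves like the size of a matching. Finally, we construct two markets that the potential cannot tell apart, and this forces the weight of a single edge to be zero.

We use two classical facts~\cite{Rivlin}. A real polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[0,1]$ satisfies $|p'|\le2k^2$ on $[0,1]$ (Markov's inequality) and $|p(-1)|\le6^k$ (Chebyshev's growth bound).

\paragraph{Universal Weights.}
From now on, isomorphisms of trees preserve the two sides. Let $\bar c$ assign a real weight to each isomorphism class of trees. We call $\bar c$ \emph{universal} if \eqref{eq:expansion}, with these weights, gives a fractional matching at every profile of every finite market. The two sides may have different sizes. We write $\bar c(\mathrm{edge})$ for the weight of the tree with one edge.

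\begin{lemma}\label{lem:universal}
Let $\varepsilon\in(0,1)$. Suppose that, for infinitely many $n$, some strategyproof mechanism satisfies $|x(P)|\ge\varepsilon\nu(P)$ at all profiles. Then there is a universal $\bar c$ with $\bar c(\mathrm{edge})>0$.
\end{lemma}

\begin{proof}
Fix an integer $K>32/\varepsilon$ and draw a profile as follows. Each agent independently joins one of $Kn$ groups, uniformly at random. Two agents from opposite sides in the same group list each other independently, each with probability $1/2$. For two agents from opposite sides in different groups, a fair coin selects exactly one of them to list the other. Every list is ordered uniformly at random. Note that all compatible pairs lie within groups.

Let $c$ be the weight system of the mechanism for size $n$. For an isomorphism class $T$, let $c_n(T)$ be the expectation of $c(T';P_{-T'})$ over the profile and an independent, uniformly random copy $T'$ of $T$. By Theorem~\ref{thm:structure}, these numbers are bounded in terms of $|T|$. We pass to a subsequence on which $c_n(T)$ converges to a limit $\bar c(T)$ for every $T$.

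Fix a profile $P^0$ on a finite set $U$ of agents, and choose a side-preserving injection $\iota:U\to V$ uniformly at random. Let $\mathcal E$ be the event that $\iota(U)$ is an entire group and that the lists of its members, restricted to $\iota(U)$, form the image of $P^0$. The numbers
\begin{equation}\label{eq:conditional}
\E[x_{\iota(e)}\mid\mathcal E]=\sum_{T\text{ ascends from }e\text{ at }P^0}\E[c(\iota T;P_{-\iota T})\mid\mathcal E]
\end{equation}
form a fractional matching for $P^0$. We claim that each summand is $c_n(T)+o(1)$. This implies that $\bar c$ is universal.

Fix $T$ and the restriction $\iota_0$ of $\iota$ to $T$. By symmetry, conditioning on $\mathcal E$ leaves $\iota_0$ uniform. Call the agents outside $\iota_0T$ \emph{outsiders}, and let $\omega$ record their groups and lists. Each outsider lists each opposite-side agent of $\iota_0T$ independently with probability $1/2$, whether or not they share a group. Thus, $\omega$ is independent of the groups of $\iota_0T$.

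Let $N(\omega)$ count the pairs consisting of a group and an extension $\iota$ of $\iota_0$ with two properties. The outsiders in the group are exactly the images of the agents of $U$ outside $T$, and their lists, restricted to $\iota(U)$, agree with $P^0$. Given $\omega$ and such a pair, consider the probability that all agents of $\iota_0T$ join this group and have the required restricted lists. It is positive and depends neither on $\omega$ nor on the pair. Hence conditioning on $\mathcal E$ changes the law of $\omega$ by the density $N/\E N$.

Let $N'$ be the number of groups with the required numbers of outsiders from each side. Then $\E N'=\Theta(n)$. Moving one agent changes $N'$ by at most $2$, so the Efron--Stein inequality gives $\operatorname{Var}N'=O(n)$. Given the groups, $N$ is a sum of $N'$ independent copies of a bounded random variable, whose law is fixed and whose mean is positive. Therefore $\E N=\Theta(n)$ and $\operatorname{Var}N=O(n)$, so $\E|N/\E N-1|\to0$. Since $c(\iota_0T;P_{-\iota_0T})$ is a bounded function of $\omega$, the claim follows.

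Let $p_n$ be the expected number of groups that consist of exactly one compatible pair. Then
\[
p_n=\frac{n}{4K}\Big(1-\frac1{Kn}\Big)^{2n-2}\ge\frac{n}{8K}.
\]
By \eqref{eq:conditional}, these groups contribute $(\bar c(\mathrm{edge})+o(1))p_n$ to $\E|x|$. The expected number of agents in groups with at least three members is at most $2n\binom{2n}{2}/(Kn)^2\le4n/K^2$. Thus,
\[
\varepsilon p_n\le\E|x|\le(\bar c(\mathrm{edge})+o(1))p_n+4n/K^2,
\]
and $\bar c(\mathrm{edge})\ge\varepsilon-32/K>0$.
\end{proof}

\paragraph{A Potential.}
Fix a universal $\bar c$. A \emph{model} consists of finitely many left and right \emph{types}, a \emph{mass} $m_a\ge0$ for each type, and an \emph{intensity} $W_{ab}=W_{ba}\ge0$ for each two types on opposite sides. Define
\[
t(T)=\sum_{\varphi}\prod_{u\in T}m_{\varphi(u)}\prod_{uu'\in E(T)}W_{\varphi(u)\varphi(u')},\qquad
\Phi=\sum_T\frac{\bar c(T)\,t(T)}{|\Aut T|}.
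\]
Here $\varphi$ ranges over the side-preserving maps from the agents of $T$ to types, and $T$ ranges over isomorphism classes.

\begin{lemma}\label{lem:potential}
There is an absolute constant $C$ such that
\begin{equation}\label{eq:decay}
\sum_{|T|=k}\frac{|\bar c(T)|}{|\Aut T|}\le\Big(\frac{C}{\sqrt k}\Big)^k\qquad\text{for all }k\ge2.
\end{equation}
In particular, $\Phi$ is an everywhere absolutely convergent power series in the masses and intensities. For every model, $0\le\partial\Phi/\partial m_a\le1$ and $\partial\Phi/\partial W_{ab}\ge0$.
\end{lemma}

\begin{proof}
Take a complete bipartite graph with $k_1+k_2=k$ agents, and fix an edge $e$. Keep each edge $f$ independently with probability $y_f$, and let each agent list its neighbors in random order. The expected value of $x_e^{\bar c}$ is
\[
\sum_{T\ni e}\frac{\bar c(T)}{\prod_{u\in T}\deg_T(u)}\prod_{f\in E(T)}y_f\ \in[0,1].
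\]
Let $p(y)$ be the part of this sum that comes from spanning trees. Inclusion--exclusion over deleted agents gives $|p(y)|\le2^k$ when all $y_f\in[0,1]$. Write a vector $y$ with entries $\pm1$ as $y^+-y^-$, using its positive and negative parts. Chebyshev's bound, applied to $s\mapsto p(y^++sy^-)$, gives $|p(y)|\le12^k$. By Parseval's identity, the coefficient vector of $p$ has Euclidean norm at most $12^k$.

There are at most $k^k$ spanning trees. Each has average degree less than $2$, so the product of its degrees is at most $2^k$. By the Cauchy--Schwarz inequality, and summing over $e$, the spanning trees have total absolute weight at most $k^224^kk^{k/2}$. Each isomorphism class occurs $k_1!\,k_2!/|\Aut T|$ times among them. Now \eqref{eq:decay} follows from $\sum_{k_1+k_2=k}1/(k_1!\,k_2!)=2^k/k!$ and $k!\ge(k/3)^k$.

For the derivatives, consider the branching process in which an agent of type $b$ has, independently for each $b'$, a Poisson number of children of type $b'$ with mean $W_{bb'}m_{b'}$. For a tree $T$ with root $u$, let $t_a(T,u)$ be the sum defining $t(T)$, restricted to $\varphi(u)=a$ and with the mass of the root omitted. Differentiating term by term gives
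\[
\frac{\partial\Phi}{\partial m_a}=\sum_{(T,u)}\bar c(T)\frac{t_a(T,u)}{|\Aut(T,u)|},
\]
where the sum is over rooted isomorphism classes. The $r$-th factorial moment of a Poisson variable is the $r$-th power of its mean. Hence the last fraction is the expected number of copies of $(T,u)$ at the root of the process started from type $a$.

Cut the process at depth $d$, and let each agent list its children first and its parent last. By \eqref{eq:greedy}, the total weight of the subtrees containing the root is the probability that $x^{\bar c}$ matches the root. This lies in $[0,1]$. Taking expectations and letting $d\to\infty$, which absolute convergence permits, proves the first bound.

Similarly, join the roots of two independent processes of types $a$ and $b$ by an edge $e$ that both roots rank last. All subtrees containing $e$ ascend from it. The same computation shows that $\partial\Phi/\partial W_{ab}$ is $m_am_b$ times the limit of $\E x_e^{\bar c}$, and so it is non-negative.
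\end{proof}

Let $\Phi_\tau(a,b)$ be the potential of the model with one left type of mass $a$, one right type of mass $b$, and intensity $\tau$. It vanishes if $a=0$ or $b=0$. By Lemma~\ref{lem:potential}, it increases with $\tau$ to a limit $g(a,b)$, where $g$ is Lipschitz continuous and
\[
0\le g(a,b)\le\min\{a,b\}.
\]
A tree has one more agent than edges, so $\Phi_{\tau/s}(sa,sb)=s\Phi_\tau(a,b)$. Hence $g(sa,sb)=s\,g(a,b)$ for $s>0$. We record three further facts about a model whose sides have total masses $a,b>0$.
\begin{enumerate}
\item[(i)] The potential is additive over the components of the graph of positive intensities, because trees are connected.
\item[(ii)] We have $\Phi\le g(a,b)$. Indeed, raising all intensities to a common value $\tau$ gives the potential $\Phi_\tau(a,b)$.
\item[(iii)] Call the model \emph{biregular} if, on each side, all types $s$ have the same positive degree $\sum_{s'}W_{ss'}m_{s'}$. Summing out leaves shows that each $t(T)$ is then the same as in the two-type model with these total masses and degrees. So if all intensities are multiplied by $\tau$, the potential tends to $g(a,b)$ as $\tau\to\infty$.
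\end{enumerate}

\paragraph{Two Indistinguishable Models.}
Merging a market with a surplus of left agents and a market with a surplus of right agents increases the maximum matching size. The next lemma shows that $g$ gains nothing from merging markets with similar proportions.

\begin{lemma}\label{lem:merge}
For all $0<\delta\le r$, we have $g(14r+\delta,14)\le g(7r+\delta,7)+g(7r,7)$.
\end{lemma}

\begin{proof}
Let $k$ be a large integer, and set $\zeta=k^{-1/2}$, $\theta=\zeta/k^2$ and $D=k^3$. Asymptotic notation refers to $k\to\infty$ with $r$ and $\delta$ fixed.

Equip the polynomials of degree at most $k$ with the maximum norm on $[0,1]$. By Markov's inequality, the functional $p\mapsto(1-\zeta)(p(\theta)-p(0))$ has norm at most $2\zeta$. The dual unit ball is the convex hull of the point evaluations and their negatives. Thus, the functional is given by a finitely supported signed measure of total variation at most $2\zeta$. This measure has total mass zero, so it equals $\zeta(\mathcal N_0-\mathcal N_1)$ for two finitely supported distributions on $[0,1]$. Let $\cD_0$ take the value $0$ with probability $1-\zeta$ and otherwise follow $\mathcal N_0$. Let $\cD_1$ take the value $\theta$ with probability $1-\zeta$ and otherwise follow $\mathcal N_1$. Then $\cD_0$ and $\cD_1$ have the same moments up to order $k$.

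\emph{The models.}
The right types are divided into classes $B_1,\dots,B_8$ with total masses $\kappa_1=\dots=\kappa_7=1$ and $\kappa_8=7$. A type in $B_b$ is a vector $\rho=(\rho_1,\dots,\rho_9)$. Its mass $m_\rho$ is $\kappa_b$ times its probability under the product distribution
\[
\rho_1,\dots,\rho_{b-1}\sim\cD_0,\qquad\rho_b\sim\cD_1,\qquad\rho_{b+1}=\dots=\rho_9=1.
\]
This describes the \emph{joined} model. The \emph{cut} model differs only in that $\rho_8\sim\cD_0$ in class $B_8$. Sums over $\rho$ range over the types of all classes. For $0\le j\le8$, let
\[
p_j(\rho)=\rho_{j+1}\prod_{s\le j}(1-\rho_s),\qquad\bar p_j=\sum_\rho m_\rho p_j(\rho).
\]
Note that $\sum_{j\ge\ell}p_j(\rho)=\prod_{s\le\ell}(1-\rho_s)$. The numbers $\bar p_j$ are the same in both models, and $\bar p_j=\kappa_j+O(\zeta)$ for $j\ge1$. The left types are $A_0,\dots,A_8$, with masses $m_0=\delta$ and $m_j=r\bar p_j$ for $j\ge1$. The intensity between $\rho$ and $A_j$ is $Dp_j(\rho)/m_j$.

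\emph{Small trees do not distinguish the models.}
In this step, a rooted tree may consist of a single agent. Write $t_j(T)$ for the rooted sum from the proof of Lemma~\ref{lem:potential} when the root has type $A_j$, and $t_\rho(S)$ when the root has type $\rho$. Taking products over the subtrees rooted at the children of the root, we have
\begin{equation}\label{eq:messages}
t_j(T)=\prod_{S}\Big(\frac{D}{m_j}\sum_\rho m_\rho p_j(\rho)t_\rho(S)\Big),\qquad
t_\rho(S)=\prod_{T'}\Big(D\sum_{j}p_j(\rho)t_j(T')\Big).
\end{equation}
We claim that in either model, for $1\le\ell\le7$,
\begin{equation}\label{eq:levels}
|T|\le k^{\ell-1}\quad\Longrightarrow\quad t_\ell(T)=t_{\ell+1}(T)=\dots=t_8(T).
\end{equation}
We use induction on $|T|$, for all $\ell$ simultaneously. The claim is trivial for a single agent, which covers $\ell=1$. Let $\ell\ge2$, and consider a child subtree $S$ of $T$. By induction, each child subtree $T'$ of $S$ has equal values $t_j(T')$ for $j\ge\ell$. Its factor in $t_\rho(S)$ therefore depends only on $\rho_1,\dots,\rho_\ell$ and is affine in $\rho_\ell$. If $|T'|\le k^{\ell-2}$, the values agree for $j\ge\ell-1$, and the factor does not depend on $\rho_\ell$. Fewer than $k$ of the subtrees $T'$ are larger than this. Hence $t_\rho(S)$ is a polynomial in $\rho_1,\dots,\rho_\ell$ of degree less than $k$ in $\rho_\ell$.

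For $j\ge\ell$, the function $p_j$ is $\prod_{s\le\ell}(1-\rho_s)$ times a function of the later coordinates. It vanishes on the classes $B_b$ with $b<\ell$. In all other classes, $\rho_1,\dots,\rho_{\ell-1}$ follow $\cD_0$, and $\rho_\ell$ follows $\cD_0$ or $\cD_1$. Since the moments match, the ratio
\[
\chi=\E\Big[t_\rho(S)\prod_{s\le\ell}(1-\rho_s)\Big]\Big/\,\E\Big[\prod_{s\le\ell}(1-\rho_s)\Big]
\]
is the same in all these classes. By independence of the coordinates, $\sum_\rho m_\rho p_j(\rho)t_\rho(S)=\chi\bar p_j$. The factor of $S$ in $t_j(T)$ is thus $D\chi/r$ for every $j\ge\ell$. This proves \eqref{eq:levels}.

Next, for $|T|\le k^7$, each $t_j(T)$ is the same in the two models. Indeed, by induction, $t_\rho(S)$ is the same polynomial in $\rho$ in both. By \eqref{eq:levels} with $\ell=7$, only subtrees $T'$ with $|T'|>k^6$ give factors that depend on $\rho_8$. So $t_\rho(S)$ has degree less than $k$ in $\rho_8$, and $p_j(\rho)t_\rho(S)$ has degree at most $k$. The sums over $\rho$ in \eqref{eq:messages} therefore agree. Rooting at a right agent, the same argument shows that $t(T)=\sum_\rho m_\rho t_\rho(T)$ agrees in the two models whenever $|T|\le k^7$.

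In both models, the total mass is $O(1)$ and all intensities are $O(k^3)$. By \eqref{eq:decay}, their potentials differ by at most
\[
\sum_{s>k^7}\Big(\frac{O(k^3)}{\sqrt s}\Big)^s=o(1).
\]

\emph{Evaluating the potentials.}
In each class, keep only the type whose $\cD_0$-coordinates equal $0$ and whose $\cD_1$-coordinate, if there is one, equals $\theta$. Give this type the whole mass $\kappa_b$, and change $m_j$ to $r\kappa_j$ for $j\ge1$. Leave the intensities unchanged. The masses change by $O(\zeta)$ in total, so by Lemma~\ref{lem:potential} both potentials change by $o(1)$.

In the joined model, the positive intensities now form the path
\[
A_0,\ B_1,\ A_1,\ B_2,\ \dots,\ A_7,\ B_8,\ A_8,
\]
and all of them are $\Omega(D\theta)=\Omega(\sqrt k)$. In the cut model, the link $A_7B_8$ is missing. By (i) and (ii), its potential is at most $g(7r+\delta,7)+g(7r,7)$.

The full path supports a biregular model with the same masses. To see this, let $r'=r+\delta/14$, and assign the non-negative numbers
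\[
f(A_{b-1}B_b)=\frac{\delta}{r'}\Big(1-\frac{b-1}{14}\Big),\qquad f(B_bA_b)=\kappa_b-f(A_{b-1}B_b)\qquad(1\le b\le8).
\]
At each right type, they sum to its mass. At each left type, they sum to its mass divided by $r'$. Dividing $f$ by the product of the masses of the endpoints therefore gives biregular intensities $W^0$, which do not depend on $k$. For every fixed $\tau$, the intensities of the joined model are at least $\tau W^0$ once $k$ is large. By monotonicity and (iii), its potential is at least $g(14r+\delta,14)-o(1)$. Letting $k\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossibility}]
Suppose that the first claim fails. Lemma~\ref{lem:universal} gives a universal $\bar c$ with $\bar c(\mathrm{edge})>0$. As $\tau\to0$, we have $\Phi_\tau(1,1)=\bar c(\mathrm{edge})\,\tau+O(\tau^2)$. Hence $g(1,1)>0$ by monotonicity.

Let $h(r)=g(r,1)$. By Lemma~\ref{lem:merge} and homogeneity,
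\[
h(r+\delta/14)\le\tfrac12\big(h(r)+h(r+\delta/7)\big)\qquad\text{for all }0<\delta\le r.
\]
Since $h$ is continuous, it is convex on every interval $[r,8r/7]$, and hence on $(0,\infty)$. A bounded convex function on $(0,\infty)$ is non-increasing. But $0\le h(r)\le\min\{r,1\}$, so $h$ is identically zero. This contradicts $g(1,1)>0$.

For the second claim, choose valuations that induce $P$ and whose positive values lie in $[1,\min\{2,1/\mu\}]$. They are $\mu$-bounded. We have $SW(x)\le4|x|<4\varepsilon\nu(P)$ and $SW(M^*)\ge2\nu(P)$, so $x$ is not $2\varepsilon$-efficient. If $x$ is $\alpha$-stable, then every edge of a maximum matching has an endpoint with expected valuation at least $\alpha$. Hence $\alpha\nu(P)\le SW(x)$, and $\alpha<4\varepsilon$.
\end{proof}

\section{Conclusion and Future Work}

Exact strategyproofness for both sides, together with the right to reject partners, is compatible with logarithmic approximations of ex-ante stability and matching size, and of welfare for fixed $\mu$. For ordinal mechanisms, it is not compatible with constant approximations. Both conclusions come from the fact that the mechanism must be a sum over trees.

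Three questions remain open. The first is the exact order of the best guarantee, which we place between $\Omega(1/\log n)$ and $o(1)$. The second is whether a polylogarithmic guarantee can be achieved in polynomial time while keeping strategyproofness exact. The third is whether mechanisms that use cardinal reports, or mechanisms for markets in which every partner is acceptable, can be ex ante $\alpha$-stable for a constant $\alpha$.

\begin{thebibliography}{99}\small

\bibitem{AB} J.~Alcalde and S.~Barber\`a. Top dominance and the possibility of strategy-proof stable solutions to matching problems. \emph{Economic Theory}, 4, 1994.

\bibitem{AM} S.~Alva and V.~Manjunath. The impossibility of strategy-proof, Pareto efficient, and individually rational rules for fractional matching. \emph{Games and Economic Behavior}, 119, 2020.

\bibitem{ADN} E.~Anshelevich, S.~Das, and Y.~Naamad. Anarchy, stability, and utopia: creating better matchings. \emph{Autonomous Agents and Multi-Agent Systems}, 26, 2013.

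\bibitem{BR} S.~Bade and J.~Root. Royal processions: incentives, efficiency and fairness in two-sided matching. arXiv:2301.13037, 2023.

\bibitem{BRR} S.~Behnezhad, M.~Roghani, and A.~Rubinstein. Local computation algorithms for maximum matching: new lower bounds. In \emph{FOCS}, 2023.

\bibitem{BM} A.~Bogomolnaia and H.~Moulin. Random matching under dichotomous preferences. \emph{Econometrica}, 72, 2004.

\bibitem{CFKV} I.~Caragiannis, A.~Filos-Ratsikas, P.~Kanellopoulos, and R.~Vaish. Stable fractional matchings. \emph{Artificial Intelligence}, 295, 2021.

\bibitem{DF} L.~E. Dubins and D.~A. Freedman. Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly}, 88, 1981.

\bibitem{FKS} I.~Fernandez Abad, S.~Klumper, and G.~Sch\"afer. Beyond stability: improved efficiency guarantees for $\alpha$-stable matchings. arXiv:2607.17949, 2026.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.

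\bibitem{Gibbard} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45, 1977.

\bibitem{Godsil} C.~D. Godsil. Matchings and walks in graphs. \emph{Journal of Graph Theory}, 5, 1981.

\bibitem{HL} O.~J. Heilmann and E.~H. Lieb. Theory of monomer-dimer systems. \emph{Communications in Mathematical Physics}, 25, 1972.

\bibitem{IM} N.~Immorlica and M.~Mahdian. Incentives in large random two-sided markets. \emph{ACM Transactions on Economics and Computation}, 3, 2015.

\bibitem{KMNT} M.~Kapralov, S.~Mitrovi\'c, A.~Norouzi-Fard, and J.~Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In \emph{SODA}, 2020.

\bibitem{KP} F.~Kojima and P.~A. Pathak. Incentives and stability in large two-sided matching markets. \emph{American Economic Review}, 99, 2009.

\bibitem{KS} K.~Kuwahara and T.~Sugano. The limits of stability under group strategy-proofness. arXiv:2612.04968, 2026.

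\bibitem{MS} T.~Mennle and S.~Seuken. Partial strategyproofness: relaxing strategyproofness for the random assignment problem. \emph{Journal of Economic Theory}, 191, 2021.

\bibitem{RFL} S.~S. Ravindranath, Z.~Feng, S.~Li, J.~Ma, S.~D. Kominers, and D.~C. Parkes. Deep learning for two-sided matching. arXiv:2107.03427, 2021.

\bibitem{Rivlin} T.~J. Rivlin. \emph{Chebyshev Polynomials}. Wiley, second edition, 1990.

\bibitem{Roth} A.~E. Roth. The economics of matching: stability and incentives. \emph{Mathematics of Operations Research}, 7, 1982.

\bibitem{Sugano} T.~Sugano. Minimizing instability in strategy-proof matching mechanism using a linear programming approach. arXiv:2502.12431, 2025.

\bibitem{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.

\end{thebibliography}

\end{document}
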